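# Sharp Depth Thresholds for Denoising in Locally Private Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private graph neural networks suppress privacy noise by aggregating the users' reports over $K$ hops, in a layer called KProp. We ask how large $K$ must be for this layer to average as well as $k$ independent reports at most nodes of every connected, non-bipartite $n$-node graph. We determine the answer up to constant factors. For KProp as proposed, with the GCN aggregator and no self-loops, it is $k^{7/2}n^{3/4}$ for even $K$ and $k^2n^{3/2}$ for odd $K$. Restoring the self-loops lowers it to $k^{7/2}\log n$. For labels collected with a small privacy budget $\epsilon$, this is $\epsilon^{-7}\log n$ hops. With a residual connection, we also find the exponent of $k$ for every degree normalization $\alpha\in(0,1]$, and it has a phase transition at $\alpha=1-1/\sqrt2$. Finally, the ordinary mean aggregator fails at every depth, but with heavy self-loops it succeeds after $O(k^3)$ hops, whatever the size of the graph.

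## 1 Introduction

Sajadmanesh and Gatica-Perez [1] train a graph neural network on features and labels collected under local differential privacy (LDP). A single report is almost pure noise, so their method begins with KProp, which applies a linear aggregator $K$ times. Their training procedure, Drop, uses the same layer to take a weighted vote on each node's label.

**Problem and motivation.** The error bound in [1] covers one hop of mean aggregation, where the number of reports averaged is the node's degree. Beyond one hop, the design rests on experiments and on three informal arguments:

1. More hops enlarge the effective aggregation set.
2. The GCN aggregator is less noisy than the mean.
3. Deleting self-loops reduces noise.

We ask what can be guaranteed without a model for the graph. *After how many hops does KProp behave like an average of $k$ reports?*

**Challenges.** Counting the nodes within $K$ hops does not answer this, because their weights can be very uneven. Bounding the output variance does not either, because GCN weights do not sum to one, so the signal may have faded along with the noise. Waiting for the underlying random walk to mix can take polynomially many steps in $n$. Moreover, the signal-to-noise ratio is not monotone in $K$.

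**Contributions.** We prove the following thresholds, under the conditions stated in Section 3. The last column substitutes $k\asymp\epsilon^{-2}$, the number of reports that a label vote needs.

| Aggregator | Self-loops | Depth threshold | For labels |
|---|---|---|---|
| GCN, odd $K$ | none | $\Theta(k^2n^{3/2})$ | $\epsilon^{-4}n^{3/2}$ |
| GCN, even $K$ (used in [1]) | none | $\Theta(k^{7/2}n^{3/4})$ | $\epsilon^{-7}n^{3/4}$ |
| GCN | unit | $\Theta(k^{7/2}\log n)$ | $\epsilon^{-7}\log n$ |
| Exponent $\alpha\in(0,1]$ | residual | $\Theta(k^{\gamma(\alpha)}\log n)$ | $\epsilon^{-2\gamma(\alpha)}\log n$ |
| Mean | none, unit or residual | $\infty$ | $\infty$ |
| Mean | weight $4k$ | $O(k^3)$ | $\epsilon^{-6}$ |

In the worst case, the preference for GCN over the ordinary mean is therefore justified. Deleting self-loops, however, turns a logarithmic dependence on $n$ into a polynomial one.

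**Paper organization.** Section 2 defines the problem and Section 3 states the results. Section 4 discusses earlier work and Section 5 concludes. All proofs are in Appendix A.

## 2 Preliminaries

**Graph aggregation.** Graphs are simple, connected and non-bipartite, with node set $\mathcal V$ of size $n$. Non-bipartiteness is needed only when there are no self-loops. Node $u$ receives a self-loop of weight $\ell_u\ge0$, and $d_u=\deg(u)+\ell_u$. Let $A$ be the adjacency matrix with diagonal $(\ell_u)$, and let $D=\operatorname{diag}(d_u)$. For $\alpha\in[0,1]$, KProp multiplies the reports by $T^K$, where

$$T=D^{\alpha-1}AD^{-\alpha}.$$

The mean aggregator is $\alpha=0$, and the GCN aggregator [2] is $\alpha=1/2$. *Unit* self-loops have $\ell_u=1$. *Residual* self-loops have $\ell_u=\deg(u)$, which replaces the loop-free matrix $T$ by $(I+T)/2$.

**Local differential privacy.** Let $0<\epsilon\le1$. For a feature vector $x\in[0,1]^q$, the rectified multi-bit report of [1] is unbiased. Its $i$-th coordinate has variance

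$$\tfrac q4\coth^2(\epsilon/2)-(x_i-\tfrac12)^2=\Theta(q/\epsilon^2).$$

For a label $y\in\{\pm1\}$, randomized response returns a sign with mean $\rho y$, where $\rho=\tanh(\epsilon/2)$. Different nodes report independently.

**Problem definition.** The *effective size* of the aggregation at $v$ is Kish's effective sample size [3] of its weights:

$$N_K(v)=\frac{\big(\sum_uT^K(v,u)\big)^2}{\sum_uT^K(v,u)^2}.$$

For one hop of loop-free mean aggregation, this is $\deg(v)$. In general it governs both uses of KProp.

**Proposition 2.1.**

*(a) Divide the output at $v$ by its total weight $\sum_uT^K(v,u)$. For any features, each coordinate then has variance $\Theta\big(q/(\epsilon^2N_K(v))\big)$.*

*(b) Suppose all labels within $K$ hops of $v$ agree. The weighted vote at $v$ errs with probability at most $\exp(-\rho^2N_K(v)/2)$. If $\rho^2N_K(v)\le1/64$, it errs with probability at least $1/48$.*

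Fix a target $k$, and call $v$ *bad* if $N_K(v)<k$. Depth $K$ *fails* if some $n$-node graph has at least $n/2$ bad nodes. An aggregator has *threshold* $\Theta(\Lambda)$ if every $K\le c\Lambda$ fails and no $K\ge C\Lambda$ fails.

Throughout, $c$, $C$ and $k_0$ are positive constants. They are absolute except in Theorem 3.4, where they depend on $\alpha$.

## 3 Depth Thresholds

### 3.1 Aggregation with self-loops

**Theorem 3.1.** *Consider the GCN aggregator with unit self-loops. If $1\le k\le\sqrt n/4$ and $K\ge Ck^{7/2}\ln n$, no node of any graph is bad. For $k_0\le k\le n^{1/8}$, the threshold is $\Theta(k^{7/2}\log n)$.*

The hard example explains the exponent. Under GCN weights, a clique on $k$ nodes weighs as much as a path on $k^{3/2}$ nodes. A walk needs $k^2\cdot k^{3/2}$ steps to escape from the clique along such a path. If the path ends in a very large clique, the escaped mass is heavily discounted, and logarithmically many escape times pass before it matters.

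### 3.2 Aggregation without self-loops

**Theorem 3.2.** *Consider the GCN aggregator without self-loops, and let $k_0\le k\le\sqrt n/4$.*

*(a) If $K>6k^2n^{3/2}$, no node of any graph is bad. Among odd $K$, the threshold is $\Theta(k^2n^{3/2})$.*

*(b) Let $0<\delta\le1$. If $K$ is even and $K\ge C\delta^{-3/2}k^{7/2}n^{3/4}$, every graph has fewer than $\delta n$ bad nodes. Among even $K$, the threshold is $\Theta(k^{7/2}n^{3/4})$.*

Without self-loops, the walk can alternate between a few hubs and their many neighbors, so that at one parity only the hubs are heard. Even depths do better because $T^K$ is then positive semidefinite, which limits how many nodes the same hubs can dominate.

The hardest graphs for (b) also show that extra hops can increase the noise. Most of their nodes have effective size $\Omega(k\sqrt n)$ after two hops, and less than $k$ much later.

### 3.3 Choice of normalization

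**Proposition 3.3.** *For $n\ge5$ and $k>36$, the mean aggregator with no, unit or residual self-loops fails at every depth.*

Any positive $\alpha$ removes this obstruction. Put $\kappa=\max\{2-\alpha,\,1/(2\alpha)\}$ and

$$\gamma(\alpha)=\frac{4-\alpha}{2-\alpha}\,\kappa=
\begin{cases}4-\alpha,&\alpha\ge1-1/\sqrt2,\\[4pt]\dfrac{4-\alpha}{2\alpha(2-\alpha)},&\alpha\le1-1/\sqrt2.\end{cases}$$

**Theorem 3.4.** *Fix $\alpha\in(0,1]$ and use residual self-loops. If $k\ge k_0$ and $n\ge k^{8\kappa/(3\alpha)}$, the threshold is $\Theta(k^{\gamma(\alpha)}\log n)$. Above it, no node of any graph is bad.*

In the hardest examples, the variance comes from a clique above the transition and from a single hub below it. The best exponent is $3$, attained by dividing each message by its sender's degree.

### 3.4 A depth independent of the graph size

Discounting high degrees protects against hubs, but it costs a factor $\log n$. Heavy self-loops give the same protection without that cost.

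**Theorem 3.5.** *Let $k$ be a positive integer and $n\ge4k$. Use the mean aggregator with $\ell_u=4k$ for all $u$. For $K\ge320k^3$, no node is bad.*

*Moreover, suppose binary labels disagree across exactly $\chi$ edges. At $K=320k^3$, the expected number of wrong votes is at most $ne^{-\rho^2k/8}+640k^2\chi$.*

## 4 Related Work

**Locally private graph learning.** KProp and its one-hop error bound are from [1]. Later systems also denoise by propagation. For example, [4] analyzes its variance through the number of nodes in a neighborhood. We know of no earlier sharp multi-hop bound on the effective size for arbitrary graphs.

**Smoothing in graph neural networks.** Wu et al. [5] show that self-loops shrink the spectrum of the normalized Laplacian. Keriven [6] and Wu, Chen, Wang and Jadbabaie [7] quantify the benefit of finitely many aggregation steps in random graph models.

**Random walks.** For the GCN aggregator, $\sum_uT^K(v,u)^2$ is a return probability. The closest general result is by Lyons and Oveis Gharan [8]: on every connected graph, the lazy walk has average return probability at most $1/n+O(K^{-1/3})$. This controls the denominator of $N_K(v)$ but not its numerator. Our lower bounds show that, for GCN, the ratio has no comparable bound independent of $n$.

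Bounding energy along a path, and using cliques joined by paths as slow examples, go back at least to Landau and Odlyzko [9]. Our upper bounds follow the general approach of Nash inequalities [10].

**Social learning.** Golub and Jackson [11] show that repeated averaging is asymptotically accurate exactly when no agent retains non-vanishing influence. Proposition 3.3 is an instance of that obstruction. Bullo, Fagnani and Franci [12] study finite-time versions for row-stochastic matrices.

## 5 Conclusion

We determined the worst-case depth at which KProp averages out local privacy noise, and how that depth depends on self-loops, parity and normalization. The hard graphs depend on $K$, so these results do not contradict the benchmark gains that [1] reports for $K\le16$. One open question is how far the thresholds fall when $K$ is tuned to the graph. Another is whether a repeated one-hop average can improve on the $O(k^3)$ depth of Theorem 3.5.

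## A Deferred Proofs

### A.1 Two energy bounds

Let $(X_t)$ be the walk with transition matrix $P=D^{-1}A$. Its density $p_t(v,u)=P^t(v,u)/d_u$ is symmetric in $u,v$. Since $p_{t+1}(v,\cdot)=Pp_t(v,\cdot)$, the maximum of a density never increases with time.

Fix $v$ and $K\ge2$. Put $\beta=1-\alpha$, $f=p_K(v,\cdot)$ and $g=Pf$, and define

$$F=\max_uf_u,\qquad M=\sum_ud_uf_u^2,\qquad S=\sum_ud_u^\beta f_u,\qquad Q=\sum_ud_u^{2\beta}f_u^2,$$

$$E=M-\sum_wd_wg_w^2=\sum_{w,u}A(w,u)(f_u-g_w)^2.$$

Since $T^K(v,u)=d_v^\alpha d_u^\beta f_u$, we have $N_K(v)=S^2/Q$. Since $\sum_ud_uf_u=1$, we have $1/\sum_ud_u\le M\le F\le1$.

**Lemma A.1.** $E/M\le(3/K)\ln(F/M)$.

*Proof.* Let $M_t=p_{2t}(v,v)$, so that $M=M_K$ and $E=M_K-M_{K+1}$. By the spectral theorem, $M_t$ is a nonnegative combination of sequences $\lambda^{2t}$. Hence $M_{t+1}/M_t$ is nondecreasing. For $j=\lceil K/2\rceil$ we have $2j\ge K$, so $M_j\le F$. Therefore

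$$M/F\le M_K/M_j\le(1-E/M)^{\lfloor K/2\rfloor}\le e^{-KE/(3M)}.\qquad\square$$

**Lemma A.2.** *Let $H=\{u:f_u\ge F/2\}$. Then $|H|\le2S/F$. If $H\ne\mathcal V$, then*

$$E\ge\frac{F^2}{8|H|}\ge\frac{F^3}{16S}.$$

*Proof.* The first claim holds because $d_u\ge1$. Take a shortest even-length walk $u_0,w_1,u_1,\dots,w_r,u_r$ from a maximizer of $f$ to $\mathcal V\setminus H$. One exists because the graph is connected and has an odd cycle or a loop.

By minimality, the $u_i$ are distinct, the $w_i$ are distinct, and $r\le|H|$. The pairs $(w_i,u_{i-1})$ and $(w_i,u_i)$ thus index $2r$ distinct terms of $E$, each with weight at least $1$. Cauchy–Schwarz gives $E\ge(F/2)^2/(2r)$. $\square$

For Sections A.2–A.4, let $\alpha=1/2$, $\ell_u\in\{0,1\}$ and $k\le\sqrt n/4$. Then $Q=M$ and $d_u\le n$. If $H=\mathcal V$, then

$$N_K(v)\ge\frac{(\sum_u\sqrt{d_u})^2}{4\sum_ud_u}\ge\frac{\sum_u\sqrt{d_u}}{4\sqrt n}\ge k.$$

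Also $S\ge n^{-1/2}\sum_ud_uf_u=n^{-1/2}$. Every bad node therefore satisfies

$$S\le\sqrt{kM},\qquad M\ge\frac1{kn},\qquad E\ge\frac{F^3}{16\sqrt{kM}}.\tag{1}$$

### A.2 Theorem 3.1: upper bound

Let $v$ be bad and put $\psi_u=\sqrt{d_u}f_u$. Then $\|\psi\|_1=S$ and $(T\psi)_w=\sqrt{d_w}g_w$.

Restricted to the rows with $d_w>4k$, each column of $T$ has squared norm at most $1/(4k)$. The triangle inequality gives

$$\sum_{d_w>4k}d_wg_w^2\le\frac{S^2}{4k}\le\frac M4.$$

The self-loop terms of $E$ give $\sum_w(f_w-g_w)^2\le E$. Hence

$$\sum_{d_w\le4k}d_wg_w^2\le2\sum_{d_w\le4k}d_wf_w^2+8kE\le4\sqrt k\,FS+8kE.$$

The two left sides add up to $M-E$, so $\frac34M\le4kF\sqrt M+9kE$. Thus either $E\ge M/(36k)$ or $F\ge\sqrt M/(8k)$. Using (1) in the second case, both give

$$E/M\ge2^{-13}k^{-7/2}.$$

Since $F/M\le n^2$, Lemma A.1 yields $K=O(k^{7/2}\ln n)$. $\square$

### A.3 Theorem 3.2(a): upper bound

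Let $v$ be bad and put $y=F/M\ge1$. Lemma A.1 and (1) give

$$K\le48\sqrt k\,M^{-3/2}\,\frac{\ln y}{y^3}\le\frac{48}{3e}\,k^2n^{3/2}<6k^2n^{3/2}.\qquad\square$$

### A.4 Theorem 3.2(b): upper bound

Let $K\ge4$ be even, and suppose the set $\mathcal W$ of bad nodes has size at least $\delta n$. Subscripts on $M,S,F,E$ indicate the starting node. With $e_v$ the standard basis vector, define for $v\in\mathcal W$

$$\xi_v=\frac{T^{K/2}e_v}{\sqrt{d_vM_v}},\qquad\psi_v=T^{K/2}\xi_v,\qquad r_v=(I-T^2)\psi_v.$$

Then $\psi_v$ is a unit vector with entries $\sqrt{d_u}\,p_K(v,u)/\sqrt{M_v}$, and $\langle\psi_v,r_v\rangle=E_v/M_v$.

*Step 1: an averaging inequality.* The Gram matrix of the $\xi_v$ has nonnegative entries $p_K(v,v')/\sqrt{M_vM_{v'}}$. By (1), its row sums are at most $\sqrt{kn}\,S_v/\sqrt{M_v}\le k\sqrt n$. Hence

$$\sum_{v\in\mathcal W}\xi_v\xi_v^\top\preceq k\sqrt n\,I.$$

Let $\Pi_t$ project onto the coordinates of degree at least $t$. Its product with $T$ has squared Hilbert–Schmidt norm

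$$\|\Pi_tT\|_{\rm HS}^2=\sum_{u:\,d_u\ge t}\ \sum_{w\sim u}\frac1{d_ud_w}\le\frac nt.$$

Put $\Delta=k\sqrt n/\delta$. The last two displays show that, for every matrix $Y$,

$$\operatorname*{avg}_{v\in\mathcal W}\|\Pi_tTY\xi_v\|^2\le\frac\Delta t\,\|Y\|_{\rm op}^2.\tag{2}$$

*Step 2: most bad nodes have a high peak.* Put $x_v=F_v\sqrt{k\Delta/M_v}$. By (1),

$$\|(I-\Pi_t)\psi_v\|^2\le\frac{F_v\sqrt t\,S_v}{M_v}\le x_v\sqrt{t/\Delta}.\tag{3}$$

Apply (2) with $Y=T^{K/2-1}$ and $t=8\Delta$. By Markov's inequality, at least three quarters of the bad nodes have $\|\Pi_t\psi_v\|^2\le1/2$. For these nodes, (3) gives $x_v\ge1/6$.

*Step 3: the vectors $r_v$ are small.* For an integer $i\ge0$, split $r_v$ according to whether the eigenvalue of $I-T^2$ is at most $16i/K$. The first part has norm at most $16i/K$. The second equals $TY\xi_v$, where $Y$ does not depend on $v$ and

$$\|Y\|_{\rm op}\le\sup_{z\ge16i/K}ze^{-Kz/8}\le\frac{6e^{-i}}K.$$

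By (2), the average of $\|\Pi_{\Delta2^{-i}}r_v\|$ is at most $(16i+6)/K$. So the average of

$$Z_v=\sum_{i\ge0}2^{-i/4}\|\Pi_{\Delta2^{-i}}r_v\|$$

is $O(1/K)$. Markov's inequality and Step 2 provide a bad node with both $Z_v=O(1/K)$ and $x_v\ge1/6$.

*Step 4: comparing energies.* For this node, split $\langle\psi_v,r_v\rangle$ into the degree classes $[\Delta,\infty)$ and $[\Delta2^{-i},\Delta2^{1-i})$ for $i\ge1$. Cauchy–Schwarz on each class, together with (3), gives

$$E_v/M_v\le(1+2\sqrt{x_v})Z_v.$$

On the other hand, (1) gives $E_v/M_v\ge x_v^3/(16k^2\Delta^{3/2})$. Since $x_v\ge1/6$, it follows that

$$K=O(k^2\Delta^{3/2})=O(\delta^{-3/2}k^{7/2}n^{3/4}).\qquad\square$$

### A.5 Theorem 3.4: upper bound

Assume $K\ge40\ln n$. Here $P=(I+P_0)/2$, where $P_0$ is the loop-free walk. Expand $P^K$ binomially. We have $\binom Kj\le3\binom K{j-1}$ for $j>K/4$, and the remaining terms have total weight at most $e^{-K/8}$. Thus $f\le3P_0f+n^{-5}$.

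The ratios $S^2/Q$ and $E/M$ do not change when $f$ is rescaled. Divide $f$ by its maximum, which is at least $1/(2n^2)$, so that $F=1$. With $z_u=d_uf_u$, we get $z_u\le6\sum_{w\sim u}f_w+1/2$. Hence

$$z_u\le12\sum_{w\sim u}f_w\qquad\text{whenever }z_u\ge1.\tag{4}$$

Put $t=S^{1/(1+\beta)}\ge1$. We claim that

$$M=O(t^2),\qquad Q=O(St^\beta+S^{2\beta}).\tag{5}$$

If $\beta=0$, then $Q\le S$, and (4) gives $z_u\le12S$ for all $u$, so $M\le12S^2$. Now let $\beta>0$, and call $u$ *heavy* if $z_u>t$.

Since $f\le1$, we have $d_uf_u^2\le d_u^\beta f_u\,z_u^\alpha$ and $d_u^{2\beta}f_u^2\le d_u^\beta f_u\,z_u^\beta$. Nodes that are not heavy therefore contribute at most $St^\alpha=t^2$ to $M$ and at most $St^\beta$ to $Q$.

For heavy $u$, the nodes $w$ with $d_w^\beta>24S/z_u$ have total $f$-value at most $z_u/24$. By (4),

$$z_u\le24\sum_{w\sim u,\ d_w^\beta\le24S/z_u}f_w.\tag{6}$$

Every $w$ in this sum has $d_w\le24^{1/\beta}t$, and it occurs for at most $d_w$ choices of $u$. Summing (6) gives $\sum_{\text{heavy}}z_u=O(St^\alpha)$, which proves the bound on $M$.

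Heavy nodes contribute at most $\sum_{\text{heavy}}z_u^{2\beta}$ to $Q$. If $\beta\le1/2$, this is at most $t^{2\beta-1}\sum_{\text{heavy}}z_u=O(St^\beta)$. If $\beta>1/2$, multiply (6) by $z_u^{2\beta-1}$ and use $z_u\le24S/d_w^\beta$ in each term. This gives

$$\sum_{\text{heavy}}z_u^{2\beta}=O\Big(S^{2\beta-1}\sum_{d_w\le24^{1/\beta}t}d_w^\beta f_w\,d_w^{1-2\beta^2}\Big)=O\big(S^{2\beta}(1+t^{1-2\beta^2})\big).$$

Since $S^{2\beta}t^{1-2\beta^2}=St^\beta$, claim (5) follows.

By (5), $N_K(v)=\Omega(\min\{t,S^{2\alpha}\})=\Omega(S^{1/\kappa})$. If $v$ is bad, then $S=O(k^\kappa)$, so $|H|\le2S<n$. Lemma A.2 and (5) give

$$M/E=O(St^2)=O\big(S^{(4-\alpha)/(2-\alpha)}\big)=O(k^{\gamma(\alpha)}).$$

Lemma A.1, applied to the original $f$, now yields $K=O(k^{\gamma(\alpha)}\ln n)$. $\square$

### A.6 A lemma for the lower bounds

All the hard graphs consist of a clique on at least $n/4$ nodes, called the *sink*, and disjoint copies of a *trap* $U$. A trap has:

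- a connected *core* with a root $x_0$;
- a path $x_0,x_1,\dots,x_L$, whose last node lies in the sink and is not part of $U$;
- possibly some leaves, called *feeders*, attached to one interior node of the path.

Different traps end at different sink nodes. We allow no, unit or residual self-loops.

Write $\operatorname{vol}$ for the sum of $d_u$ over a set, and let $J=L\cdot\operatorname{vol}(\text{core})$. Let $h(u)$ be the probability that the walk from $u$ hits $x_0$ before the sink. Then $h=1$ on the core, $h(x_i)=1-i/L$, and a feeder has the same value as its neighbor. Let $\tau$ bound both $\max_{u\in U}d_u$ and the expected time to hit $x_0$ or the sink from any node of $U$.

With self-loops, put $U'=U$ and call every $v\in U$ *admissible*. Without them, we require $U$ to be bipartite and let $U'$ be the side containing $x_0$. The admissible nodes are then those of $U'$ for even $K$, and those of $U\setminus U'$ for odd $K$.

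**Lemma A.3.** *If $J\ge4\tau$ and $K\ge12\tau\ln|U|$, every admissible $v$ satisfies*

$$N_K(v)\le\frac C{Q_U}\left(S_U+\frac{n^{-\alpha}e^{2K/J}\operatorname{vol}(U)}{h(v)}\right)^2,$$

*where $S_U=\sum_{u\in U'}(h(u)+2\tau/J)\,d_u^\beta$ and $Q_U=\sum_{u\in U'\cap\,\mathrm{core}}d_u^{2\beta}$.*

*Proof.* Let $P_U$ be the restriction of $P$ to $U$, which describes the walk killed at the sink. Let $\lambda$ be its Perron eigenvalue and $\varphi>0$ its eigenfunction, with $\varphi(x_0)=1$. The test function $h$ has energy $1/L$, so $1-\lambda\le1/J$.

*The eigenfunction.* The matrix $\Gamma=(I-P_{U\setminus\{x_0\}})^{-1}$ is nonnegative, with row sums at most $\tau$. On $U\setminus\{x_0\}$ we have $\varphi-h=(1-\lambda)\Gamma\varphi$. This first gives $\max\varphi\le2$, and then

$$h\le\varphi\le h+2\tau/J.$$

*The other eigenvalues.* The bound on $\Gamma$ shows that $P_{U\setminus\{x_0\}}$ has spectral radius at most $1-1/\tau$. By Cauchy interlacing, every eigenvalue of $P_U$ except the largest and smallest has absolute value at most $1-1/\tau$.

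With self-loops, the smallest obeys this bound too, because all diagonal entries of $P_U$ are at least $1/\tau$. Without self-loops, the smallest is $-\lambda$, and its eigenfunction is $\varphi$ with the sign reversed on one side.

*The killed walk.* Since $((1-1/\tau)/\lambda)^K\le e^{-3K/(4\tau)}\le|U|^{-9}$, the spectral expansion gives

$$\left|\frac{P_U^K(v,u)}{d_u}-a\,\varphi(u)\mathbf 1_{U'}(u)\right|\le\lambda^K|U|^{-9}.$$

Here $a=\lambda^K\varphi(v)/\sum_Ud_u\varphi(u)^2$ with self-loops, and $a$ is twice this without them. In both cases

$$a\ge\frac{\lambda^Kh(v)}{4\operatorname{vol}(U)}\ge\frac{\lambda^K}{8|U|^3},$$

so the error is at most $a/(2|U|^2)$. Walks that avoid the sink therefore contribute at most $2aS_U$ to $S$, and they ensure $Q\ge a^2Q_U/4$.

*Walks that reach the sink.* Note that $S=\mathbb E_v[d_{X_K}^{-\alpha}]$. We claim that $\mathbb E_z[d_{X_t}^{-\alpha}]=O(n^{-\alpha})$ for every sink node $z$ and every $t\ge0$. For $t=0$ this is clear.

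With no or unit self-loops, the first step leaves the sink with probability $O(1/n)$. The remaining mass has density $O(n^{-2})$, and keeps this bound forever. Its contribution is $O(n^{-2})\sum_ud_u^{1-\alpha}=O(n^{-\alpha})$. The residual walk is a mixture of loop-free walks, so the claim holds for it too.

By the strong Markov property, $S\le2aS_U+O(n^{-\alpha})$. The lemma follows from the bounds on $a$ and $Q$, together with $\lambda^K\ge e^{-2K/J}$. $\square$

Below we always have $3\le|U|\le n/20$, and we use $\lfloor3n/(4|U|)\rfloor$ traps. They contain between $0.7n$ and $0.75n$ nodes, and the remaining nodes form the sink.

We may assume that $K$ exceeds any given constant $K_0$. Indeed, on a path with a triangle at one end, $N_K(v)\le2K+3$ for all $v$. So every $K\le K_0$ fails once $k_0>2K_0+3$.

### A.7 Theorems 3.1 and 3.4: lower bounds

We treat both together, since $\alpha=1/2$ gives $\gamma=7/2$ and $8\kappa/(3\alpha)=8$.

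For an integer $s$, let the core be a clique on $m=\lceil s^{1/(2-\alpha)}\rceil$ nodes including $x_0$, together with $s$ leaves at $x_0$. Take $L=20s$ and no feeders. Then

$$J\asymp sm^2,\qquad\operatorname{vol}(U)=O(m^2),\qquad\tau=O(s^2).$$

The ratio $J/\tau$ grows like a positive power of $s$. For $s$ at least a large constant $s_0$, we thus have $J\ge4\tau$ and

$$S_U=O(m^{2-\alpha}+s)=O(s),\qquad Q_U=\Omega(m^{3-2\alpha}+s^{2-2\alpha}).$$

Given $K_0\le K\le ck^{\gamma(\alpha)}\ln n$, choose the least $s\ge s_0$ with $K\le(\alpha/8)J\ln n$. Then $K\ge12\tau\ln|U|$, by minimality if $s>s_0$ and by the choice of $K_0$ otherwise. Also $s\le\max\{s_0,c'k^\kappa\}$, where $c'\to0$ as $c\to0$. In particular $s^2\le n^{3\alpha/4}$.

Since $h\ge1/L$ and $m\le s$, the second term in Lemma A.3 is $O(n^{-3\alpha/4}s^3)=O(s)$. Every trap node therefore has

$$N_K(v)=O(\min\{m,s^{2\alpha}\})=O(s^{1/\kappa}).$$

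This is less than $k$ when $c$ is small and $k_0$ is large. $\square$

### A.8 Theorem 3.2: lower bounds

Let the core be a complete bipartite graph with sides of sizes $m$ and $B\ge100m^2$, with $x_0$ on the small side. Take $L=\lceil m\sqrt B\rceil$.

- **Odd $K$.** Use no feeders and require $B\le B_{\max}=\lfloor n/300\rfloor$. The *targets* are the $B$ nodes of the large side, where $h=1$.
- **Even $K$.** Require $B\le B_{\max}=\lfloor m\sqrt n\rfloor$. Choose $R\in\{m^2,m^2+1\}$ with $L-R$ odd, and attach $10B$ feeders to $x_{L-R}$. The targets are the feeders, where $h=R/L\asymp m/\sqrt B$.

We use $m\le c_1k$ for a small constant $c_1$. Since $k\le\sqrt n/4$, this ensures $100m^2\le B_{\max}\le n/300$ and $|U|\le13B\le n/20$. The targets are admissible. They form at least $10/13$ of each trap, and hence more than half of the graph.

*Hitting times.* From the core, the walk hits $x_0$ in $O(m)$ expected steps. From the path, it reaches an endpoint or the feeders' neighbor in at most $L^2$ expected steps.

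The expected time to leave a set is at most its volume times the effective resistance from the starting point to its complement. From a feeder or its neighbor, the walk therefore hits $x_0$ or the sink in $O(RB)$ expected steps. Thus

$$\tau=O(m^2B),\qquad J\asymp m^2B^{3/2},\qquad\operatorname{vol}(U)=O(mB).$$

*Weights.* The set $U'$ consists of the small side, alternate path nodes of degree two, and the feeders if there are any. As $\tau/J=O(B^{-1/2})$, each of these groups contributes $O(m\sqrt B)$ to $S_U$. Also $Q_U\ge mB$.

For $K\le J$, the second term in Lemma A.3 is $O(mB/\sqrt n)$ in the odd case and $O(B^{3/2}/\sqrt n)$ in the even case. Both are $O(m\sqrt B)$, because $B\le B_{\max}$. Whenever the lemma applies with $K\le J$, every target thus has $N_K(v)=O(m)$. This is less than $k$ if $c_1$ is small enough.

*Choice of parameters.* Start from $m=1$ and a large constant $B=B_0$. Increase $B$ one unit at a time to $B_{\max}$. Then increase $m$ one unit at a time to $\lfloor c_1k\rfloor$, keeping $B=B_{\max}$. Each step changes $J$ by a bounded factor. The final value of $J$ has order $k^2n^{3/2}$ in the odd case and $k^{7/2}n^{3/4}$ in the even case.

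For any $K\ge K_0$ up to this final value, take the first pair with $J\ge K$. Either it is the initial pair, or $K=\Omega(J)$. Since $J/\tau=\Omega(\sqrt B)$ and $|U|\le13B$, both hypotheses of Lemma A.3 hold when $B_0$ and then $K_0$ are chosen large enough. Hence depth $K$ fails. $\square$

### A.9 Theorem 3.5

Put $b=4k$, so that $K\ge5b^3$. Since $d_u\ge b$ and $\sum_ud_uf_u=1$, we have $|H|\le2/(bF)$.

If $H=\mathcal V$, then $F\le2/(bn)\le2/b^2$. Otherwise, Lemmas A.1 and A.2 give

$$\frac{bF^3}{16}\le E\le\frac{3M}K\ln\frac FM\le\frac{3F}{eK},$$

and again $F\le2/b^2$.

If $\deg(u)\le b$, then $P^K(v,u)\le2bF\le4/b$. If $\deg(u)>b$, then $P(u,u)\le1/2$, while $P(w,u)\le1/b$ for $w\ne u$. Thus $P^{t+1}(v,u)\le1/b+P^t(v,u)/2$, and so $P^K(v,u)\le2/b+2^{-K}\le4/b$. The weights sum to one and are all at most $1/k$, so $N_K(v)\ge k$.

For the label bound, let $c_v$ be the probability that $X_K$ has a different label from its starting node $v$. The measure $(d_v)$ is stationary, and each step sends mass $2\chi$ across disagreeing edges. Hence $b\sum_vc_v\le2K\chi$.

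It follows that at most $8K\chi/b=640k^2\chi$ nodes have $c_v>1/4$. At every other node the vote has expected margin at least $\rho/2$. Hoeffding's inequality bounds its error probability by $e^{-\rho^2k/8}$. $\square$

### A.10 Propositions 2.1 and 3.3

Proposition 2.1(a) follows from independence, and the upper bound in (b) is Hoeffding's inequality.

For the lower bound, take the common label to be $+1$ and scale the weights to have squared sum one. The vote is then $\rho\sqrt{N_K(v)}+Y$, where $Y$ is centered with variance $\sigma^2=1-\rho^2\ge3/4$. Each report has kurtosis $(1+3\rho^2)/(1-\rho^2)\le3$, so $\mathbb EY^4\le3\sigma^4$. By Hölder's inequality, the negative part of $Y$ satisfies

$$\mathbb EY_-=\tfrac12\mathbb E|Y|\ge\frac\sigma{2\sqrt3}\ge\frac14.$$

The Paley–Zygmund inequality gives $\Pr(Y<-1/8)\ge1/48$. On this event the vote is wrong.

For Proposition 3.3, take a wheel and start on its rim. With no or unit self-loops, a step reaches the hub with probability at most $1/3$ from any node, and at least $1/4$ from the rim. With residual self-loops, it does so with probability at least $1/6$ from any node. In all cases the hub has weight at least $1/6$ for every $K\ge1$. Every rim node therefore has $N_K(v)\le36$. $\square$
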